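# Universal Difference Operators and Duality in Convex Optimal Control Problems with Second Order Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmudov obtained the dual of a convex Mayer problem for a second order differential inclusion as a formal limit of the duals of finite difference problems. With forward differences, the optimal values can converge to a wrong limit. We ask which difference operators give the right limit for every autonomous problem with compact convex data, with no constraint qualification and no relaxation of the constraints. Among the three-point operators $\theta(t)\Delta_++(1-\theta(t))\Delta_-$ with a smooth weight there is exactly one, namely $t\Delta_++(1-t)\Delta_-$. For this operator the common value of the discrete primal and dual problems increases to the common value of the continuous ones. Under a nondegeneracy condition the error is $O(1/N)$, and this rate is sharp. No Runge–Kutta method and no multistep formula with constant coefficients works for all problems. Neither does any formula of order two or higher with smooth variable coefficients.

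**AMS Subject Classifications.** 34A60, 49M25, 49N15, 65L06, 41A36.

## 1. Introduction

Optimality conditions and dual problems for differential inclusions are often found by discretizing, applying finite-dimensional convex analysis, and letting the step tend to zero. In the paper [8], Mahmudov constructs in this way a dual of the convex Mayer problem for $x''\in F(x,x',t)$. The limit in [8] is formal, and the resulting dual is then studied directly. A convex mapping $F$ may hide state constraints of any order in its domain, so it is not clear that the discrete problems approximate the continuous one.

Convergence theorems for constrained difference schemes usually take one of two routes. The first restricts the problem. Dontchev and Hager [5] treat the Euler scheme under independence and coercivity conditions. Baier, Chahma and Lempio [1] assume that the dynamics and the state constraints are compatible. The second route introduces a tolerance. Mordukhovich [9] perturbs the endpoint constraints, Rieger [10] inflates the right-hand side, and Cichella et al. [4] relax the dynamics and the path constraints of a Bernstein approximation. These results also cover nonconvex problems.

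Convergent bounds can also be obtained from polynomial test functions. Bampou and Kuhn [2] do this for continuous linear programs under Slater type conditions. Lasserre, Henrion, Prieur and Trélat [7] construct a monotone moment hierarchy for polynomial data. Both approaches lead to semidefinite programs rather than difference inclusions.

The present paper asks whether the choice of the difference operator alone can make the limit in [8] valid for all compact convex problems. Both the forward difference $\Delta_+$ and the backward difference $\Delta_-$ occur in [8]. We prove that exactly one of their smoothly weighted combinations has this property:
$$D=t\,\Delta_++(1-t)\,\Delta_- .$$
To our knowledge, neither the existence nor the uniqueness of such an operator has been considered before.

Some of the tools are classical. The existence proof uses the Beta operator of Mühlbach and Lupaş (see [6]), and it shares with [2,7] the idea of testing against polynomials. The uniqueness proof combines a discrete WKB substitution with inequalities for cumulants. Our order barrier resembles that of Bolley and Crouzeix [3]. Theirs concerns positivity for all step sizes, whereas ours concerns a fixed problem and all sufficiently small steps.

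The material is arranged as follows.

In *Section 2* the problems are stated. An example shows that forward differences can give a finite but wrong limit, even when every discrete problem is nondegenerate.

In *Section 3* the discrete dual problem for $D$ is constructed. Its variables are the Bernstein coefficients of admissible functions of the dual problem of [8]. We prove monotone convergence and an error estimate.

*Section 4* gives necessary conditions for a difference formula of any width to preserve feasibility. They do not depend on the treatment of the boundary nodes or of the second derivative.

In *Section 5* these conditions yield the impossibility results and the uniqueness of $D$.

## 2. Notation and Statement of the Problem

Let $F:\mathbb R^{2n}\rightrightarrows\mathbb R^n$ have the graph $\Gamma\subset\mathbb R^{3n}$, and let $\operatorname{dom}F=\{(x,y):F(x,y)\ne\varnothing\}$. We consider the problem
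$$(P_C)\qquad \text{minimize }\varphi(x(1),x'(1)),\quad x''(t)\in F(x(t),x'(t))\ \text{a.e.},\quad x(0)\in Q_0,\ x'(0)\in Q_1,$$
over $x\in W^{2,1}([0,1];\mathbb R^n)$. Its value is denoted by $\alpha$, with $\inf\varnothing=+\infty$.

**Definition 2.1** The data are *compact convex* if $\Gamma,Q_0,Q_1$ are nonempty compact convex sets and $\varphi:\mathbb R^{2n}\to\mathbb R$ is convex.

This is assumed unless stated otherwise. No interior points are required. We take $F$ autonomous because a time-dependent graph could be the single point $(g(t),g'(t),g''(t))$. A scheme sampling it at the nodes would have to differentiate every smooth $g$ exactly.

Let $W_Q$ be the support function of $Q$, let $\varphi^*$ be the conjugate of $\varphi$, and put
$$M_F(x^*,y^*,z^*)=\min\{\langle x,x^*\rangle+\langle y,y^*\rangle-\langle z,z^*\rangle:(x,y,z)\in\Gamma\}.$$
The dual problem $(P_C^*)$ of [8] is to maximize
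$$J^*(x^*,v^*)=-\varphi^*(p(1),-x^*(1))+\int_0^1M_F(p',v^*,x^*)\,dt-W_{Q_0}(-p(0))-W_{Q_1}(x^*(0))$$
over $x^*\in W^{2,1}$ and $v^*\in W^{1,1}$, where $p=v^*+x^{*\prime}$. Its value is denoted by $\alpha^*$.

An *$\varepsilon$-arc* is a function $x\in W^{2,1}$ that satisfies the initial constraints and $\operatorname{dist}((x,x',x''),\Gamma)\le\varepsilon$ a.e. Let $\alpha(\varepsilon)$ be the infimum of the cost over $\varepsilon$-arcs. Integrating the identity
$$\frac{d}{dt}\big(\langle x,p\rangle-\langle x',x^*\rangle\big)=\langle x,p'\rangle+\langle x',v^*\rangle-\langle x'',x^*\rangle$$
and using Fenchel's inequality, we get
$$\alpha(\varepsilon)\ge J^*(x^*,v^*)-\varepsilon\int_0^1|(p',v^*,x^*)|\,dt.\tag{1}$$
In particular, $\alpha\ge\alpha^*$.

Let $N\ge3$, $\delta=1/N$ and $t_i=i\delta$. Put $\Delta_+u_i=(u_{i+1}-u_i)/\delta$ and $\Delta_-u_i=(u_i-u_{i-1})/\delta$. For a real function $\theta\in C^\infty[0,1]$ define
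$$D^\theta u_i=\theta(t_i)\Delta_+u_i+(1-\theta(t_i))\Delta_-u_i .$$
Every differentiation formula on the nodes $i-1,i,i+1$ that is exact for affine functions is such a combination. The discrete-approximate problem is
$$(P_N^\theta)\qquad\begin{gathered}\text{minimize }\varphi(x_N,y_N),\\ D^\theta x_i=y_i,\quad D^\theta y_i\in F(x_i,y_i)\quad(1\le i\le N-1),\qquad x_0\in Q_0,\ y_0\in Q_1 .\end{gathered}$$

**Definition 2.2** The operator $D^\theta$ is *universal* if the value of $(P_N^\theta)$ tends to $\alpha$ as $N\to\infty$, for every $n$ and all compact convex data.

**Example 2.1** The scheme of [8, (23)] imposes $\Delta_+^2x_i\in F(x_i,\Delta_+x_i)$ for $0\le i\le N-2$, with $x_0\in Q_0$ and $\Delta_+x_0\in Q_1$. Take $x=(\eta,\ell)\in\mathbb R^2$, $\varphi=-\ell$, and
$$\Gamma=\{(x,y,z):x,y\in[-3,3]^2,\ \eta\le0,\ z=(-\ell,0)\},$$
$$Q_0=\{(\ell/2-1,\ell):0\le\ell\le2\},\qquad Q_1=\{(1,0)\}.$$
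In the continuous and in the discrete problem $\ell$ is constant, and
$$\eta(t)=\tfrac\ell2(1-t^2)+t-1,\qquad \eta_i=\tfrac\ell2(1-t_i^2+\delta t_i)+t_i-1 .$$
The continuous constraint means $\ell\le1$, so $\alpha=-1$. The discrete constraints mean $\ell\,\big(1+t_i+\delta t_i/(1-t_i)\big)\le2$. The strongest one occurs at $t_i=1-2\delta$.

The discrete problem and its linear programming dual therefore have the value $-4/(5-6\delta)$, which tends to $-4/5$. For $\ell=1/2$ all constraints hold in the relative interior, so every discrete problem is nondegenerate in the sense of [8].

## 3. Duality and Convergence for the Operator $t\Delta_++(1-t)\Delta_-$

In this section $\theta(t)=t$. We write $(P_N)$ for the discrete problem and $\alpha_N$ for its value. The operator is
$$Du_i=D_Nu_i=i(u_{i+1}-u_i)+(N-i)(u_i-u_{i-1}).$$

For $1\le i\le N-1$ let $\beta_i(t)=\binom{N-2}{i-1}t^{i-1}(1-t)^{N-1-i}$. These Bernstein polynomials are nonnegative and sum to one, and each has integral $1/(N-1)$. For $p=(p_1,\dots,p_{N-1})$ put
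$$\hat p=\sum_{i=1}^{N-1}p_i\beta_i,\qquad \widetilde Dp_i=(N-1-i)(p_{i+1}-p_i)+(i-1)(p_i-p_{i-1}).$$
The undefined values $p_0,p_N$ have zero coefficients. Note that $\hat p(0)=p_1$ and $\hat p(1)=p_{N-1}$.

The Beta averages of a function $u$ are
$$Bu_i=(N-1)\int_0^1\beta_iu\,dt\quad(1\le i\le N-1),$$
supplemented for continuous $u$ by $Bu_0=u(0)$ and $Bu_N=u(1)$. A function on the grid with $N$ steps is carried to the grid with $N-1$ steps by
$$Su_i=\frac{N-1-i}{N-1}\,u_i+\frac{i}{N-1}\,u_{i+1}\qquad(0\le i\le N-1).$$
The map $S$ preserves both end values. The interior values of $Su$ are convex combinations of interior values of $u$.

**Lemma 3.1** *For $N\ge2$ the following identities hold.*

*(i) $\hat p\,'=\widehat{\widetilde Dp}$, and*
$$\frac1{N-1}\sum_{i=1}^{N-1}\big(\langle p_i,Du_i\rangle+\langle\widetilde Dp_i,u_i\rangle\big)=\langle p_{N-1},u_N\rangle-\langle p_1,u_0\rangle.\tag{2}$$

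*(ii) $D(Bu)_i=B(u')_i$ for absolutely continuous $u$ and $1\le i\le N-1$.*

*(iii) $(N-1)(Su_i-Su_{i-1})=D_Nu_i$ for $1\le i\le N-1$, and $D_{N-1}(Su)_i=S(D_Nu)_i$ for $1\le i\le N-2$.*

*Proof.* (i) Write $b_{j,m}=\binom mjt^j(1-t)^{m-j}$. The first identity follows, with $m=N-2$, from
$$b_{j,m}'=m(b_{j-1,m-1}-b_{j,m-1}),\qquad m\,b_{j,m-1}=(m-j)b_{j,m}+(j+1)b_{j+1,m}.$$
In $\sum\langle p_i,Du_i\rangle$ the coefficient of an interior value $u_i$ is
$$(i-1)p_{i-1}+(N-2i)p_i-(N-1-i)p_{i+1}=-\widetilde Dp_i .$$
The coefficients of $u_N$ and $u_0$ are $(N-1)p_{N-1}$ and $-(N-1)p_1$. This gives (2).

(ii) By (i) and integration by parts, for every $p$,
$$\frac1{N-1}\sum_i\langle p_i,D(Bu)_i\rangle=\langle\hat p,u\rangle\Big|_0^1-\int_0^1\langle\hat p\,',u\rangle\,dt=\int_0^1\langle\hat p,u'\rangle\,dt .$$
Compare the coefficients of $p_i$.

(iii) Both sides of the first identity equal $iu_{i+1}+(N-2i)u_i-(N-i)u_{i-1}$. Substituting this identity into $D_{N-1}(Su)_i=i(Su_{i+1}-Su_i)+(N-1-i)(Su_i-Su_{i-1})$ gives the second. □

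By the *end data* of an arc we mean $(x(0),x'(0),x(1),x'(1))$. For a discrete pair we mean $(x_0,y_0,x_N,y_N)$.

**Proposition 3.1** *Let $\rho=\max_{w\in\Gamma}|w|$ and $\varepsilon_N=8\rho/(N-1)$. Without changing the end data, one can transform*

*(a) a feasible arc of $(P_C)$ into a feasible pair of $(P_N)$;*

*(b) a feasible pair of $(P_{N+1})$ into a feasible pair of $(P_N)$;*

*(c) a feasible pair of $(P_N)$ into an $\varepsilon_N$-arc.*

*Proof.* (a) Take $(Bx,B(x'))$. The triples $B(x,x',x'')_i$ are averages of points of the closed convex set $\Gamma$. The difference equations hold by Lemma 3.1(ii).

(b) Apply $S$, and use Lemma 3.1(iii) and the convexity of $\Gamma$.

(c) Put $\bar x=Sx$, $\bar y=Sy$, $\bar z=S(Dy)$ and $d=\rho/(N-1)$. Then $(\bar x_i,\bar y_i,\bar z_i)\in\Gamma$ for $1\le i\le N-2$. By Lemma 3.1(iii), consecutive values of $\bar x$ differ by at most $d$, and the same holds for $\bar y$.

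Let $X,Y$ be the piecewise affine interpolants of $S\bar x,S\bar y$ on the uniform grid with $N-2$ steps. On the $i$th cell of this grid, Lemma 3.1(iii) and the definition of $S$ give
$$X'=\bar y_i,\qquad Y'=\bar z_i,\qquad|X-\bar x_i|\le d,\qquad|Y-\bar y_i|\le d .$$
Hence $u(t)=x_0+\int_0^tY$ satisfies $|u-X|\le d$. In particular $|x_N-u(1)|\le d$. The arc
$$u(t)+(3t^2-2t^3)(x_N-u(1))$$
has the required end data. On the $i$th cell, this arc and its first two derivatives differ from $\bar x_i,\bar y_i,\bar z_i$ by at most $3d$, $5d/2$ and $6d$. The distance to $\Gamma$ is therefore at most $8d$. □

We define the dual problem $(P_N^*)$ as the maximization of
$$J_N^*(x^*,v^*)=-\varphi^*(p_{N-1},-x_{N-1}^*)+\frac1{N-1}\sum_{i=1}^{N-1}M_F(\widetilde Dp_i,v_i^*,x_i^*)-W_{Q_0}(-p_1)-W_{Q_1}(x_1^*)$$
over $(x_i^*,v_i^*)_{i=1}^{N-1}$, where $p=v^*+\widetilde Dx^*$. Its value is denoted by $\alpha_N^*$.

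**Theorem 3.1** *One has $\alpha_N=\alpha_N^*$. Moreover, $J_N^*(x^*,v^*)\le J^*(\hat x^*,\hat v^*)$ for all $x^*,v^*$.*

*Proof.* Consider the variables $(x_i,y_i,z_i)\in\Gamma$ for $1\le i\le N-1$, together with $x_0\in Q_0$, $y_0\in Q_1$ and $x_N,y_N\in\mathbb R^n$. Let $V(a,b)$ be the infimum of $\varphi(x_N,y_N)$ subject to
$$y_i-Dx_i=a_i,\qquad Dy_i-z_i=b_i\qquad(1\le i\le N-1).$$
The equations with $i=N-1$ express $x_N,y_N$ affinely through $(a,b)$ and the remaining variables, which range over a compact set. Hence $V$ is proper, convex and lower semicontinuous.

Such a function equals its biconjugate [11, Theorem 12.2]. Thus $\alpha_N=V(0,0)$ is the supremum over $(p,x^*)$ of the infimum of
$$\varphi(x_N,y_N)+\frac1{N-1}\sum_i\big(\langle p_i,y_i-Dx_i\rangle+\langle x_i^*,Dy_i-z_i\rangle\big).$$
By (2), with $v^*=p-\widetilde Dx^*$, this expression equals
$$\begin{aligned}&\varphi(x_N,y_N)-\langle p_{N-1},x_N\rangle+\langle x_{N-1}^*,y_N\rangle+\langle p_1,x_0\rangle-\langle x_1^*,y_0\rangle\\&\qquad+\frac1{N-1}\sum_i\big(\langle x_i,\widetilde Dp_i\rangle+\langle y_i,v_i^*\rangle-\langle z_i,x_i^*\rangle\big).\end{aligned}$$
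Its infimum is $J_N^*(x^*,v^*)$. This proves the first assertion.

By Lemma 3.1(i), $\hat p=\hat v^*+(\hat x^*)'$. So the boundary terms of $J^*(\hat x^*,\hat v^*)$ and $J_N^*(x^*,v^*)$ coincide. Since $M_F$ is concave,
$$M_F\big(\hat p\,'(t),\hat v^*(t),\hat x^*(t)\big)\ge\sum_i\beta_i(t)M_F(\widetilde Dp_i,v_i^*,x_i^*).$$
Integration gives the second assertion. □

**Theorem 3.2** *For all compact convex data and all $N\ge3$,*
$$\alpha(\varepsilon_N)\le\alpha_N=\alpha_N^*\le\alpha_{N+1}\le\alpha^*=\alpha,\qquad\lim_{N\to\infty}\alpha_N=\alpha.\tag{3}$$
*If $\alpha<+\infty$, the arcs obtained from solutions of $(P_N)$ by Proposition 3.1(c) form a relatively compact sequence in $C^1$, and every cluster point solves $(P_C)$.*

*Moreover, $\alpha-\alpha_N=O(1/N)$ under either of the following conditions:*

*(i) $(P_C^*)$ has a solution;*

*(ii) $\operatorname{dom}F$ has nonempty interior, and for some feasible arc the triple $(x,x',x'')$ lies a.e. in a compact subset of $\operatorname{ri}\Gamma$.*

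*Proof.* Proposition 3.1, Theorem 3.1 and (1) give
$$\alpha(\varepsilon_N)\le\alpha_N=\alpha_N^*\le\alpha_{N+1}\le\alpha^*\le\alpha .$$
Let $\bar\alpha=\lim\alpha_N$. If $\bar\alpha=+\infty$, then (3) follows.

Otherwise each $(P_N)$ has a solution, since its feasible set is nonempty and compact. The corresponding $\varepsilon_N$-arcs are bounded in $W^{2,\infty}$. So every subsequence has a further subsequence that converges in $C^1$, with second derivatives converging weakly in $L^2$. For each $\varepsilon>0$, the $L^2$ functions with values in the closed $\varepsilon$-neighbourhood of $\Gamma$ form a closed convex set, which is weakly closed. The limit is therefore feasible, and its cost is $\bar\alpha$. Thus $\alpha\le\bar\alpha$, which proves (3) and the assertion on cluster points.

For the rate it suffices to show that $\alpha\le\alpha(\varepsilon)+O(\varepsilon)$. Under (i) this follows from (1) and $\alpha^*=\alpha$.

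Under (ii), the affine hull of $\Gamma$ projects onto $\mathbb R^{2n}$. It therefore has the form $\{z\in A_0x+A_1y+c+E\}$ with a subspace $E$. An $\varepsilon$-arc $x$ satisfies
$$x''=A_0x+A_1x'+c+v+e,\qquad v(t)\in E,\quad|e(t)|\le C\varepsilon .$$
Let $u$ solve this equation with the same $v$ and the same initial values, but with $e=0$. By Gronwall's inequality, $u-x=O(\varepsilon)$ in $W^{2,\infty}$. Hence $(u,u',u'')$ lies in $\operatorname{Aff}\Gamma$, at a distance at most $C'\varepsilon$ from $\Gamma$.

Let $x^0$ be the arc in (ii). Choose $r>0$ so that $\Gamma$ contains the balls of radius $r$ in $\operatorname{Aff}\Gamma$ centred at almost all triples of $x^0$. For $\sigma=C'\varepsilon/(r+C'\varepsilon)$, the arc $(1-\sigma)u+\sigma x^0$ is then feasible. Its end data differ from those of $x$ by $O(\varepsilon)$. Since $\varphi$ is Lipschitz on bounded sets, the estimate follows. □

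**Example 3.1** The rate under (ii) cannot be improved. Let $n=1$, $\Gamma=[0,1]\times[-2,2]\times\{2\}$, $Q_0=[0,1]$, $Q_1=\{-1\}$ and $\varphi(x,y)=x$. The feasible arcs are $a-t(1-t)$ with $1/4\le a\le1$. Thus $\alpha=1/4$, and (ii) holds with $a=1/2$. The Beta averages
$$x_i=a-\frac{i(N-i)}{N(N+1)},\qquad y_i=2t_i-1$$
are already feasible for $a=N/(4(N+1))$. Hence $\alpha-\alpha_N\ge1/(4(N+1))$.

**Remark 3.1** Proposition 3.1 preserves the end data exactly. So the monotone convergence of the primal values persists when any closed constraint on the end data is added.

It also persists for inclusions of any order $m$, discretized by $Dx^k=x^{k+1}$ for $0\le k<m$. Parts (a) and (b) are unchanged. In (c), let $X_k$ interpolate $S^2x^k$, and let $u$ have the given initial data and $u^{(m-1)}=X_{m-1}$. Descending induction gives $|u^{(k)}-X_k|\le(m-1-k)d$. A Hermite polynomial of size $O(d)$ then restores the terminal data.

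**Remark 3.2** Compactness cannot be dropped. Take $n=1$, $F(x,y)=\{x\}$, $Q_0=Q_1=\{0\}$ and $\varphi(x,y)=x$. By (2), the matrix of $D$ on grid functions vanishing at both ends is $-\widetilde D^{\mathsf T}$. It is nilpotent, because $\widetilde D$ represents differentiation of polynomials. Hence the system $Dx=y$, $Dy=x$ is solvable for arbitrary end data, and $\alpha_N=-\infty$ while $\alpha=0$.

When the feasible triples are bounded a priori, one can first intersect $\Gamma$ with a large ball, which leaves $(P_C)$ unchanged. This applies to the semilinear problem of [8, Example 5.1] with compact control and initial sets.

## 4. Necessary Conditions for General Difference Formulas

We consider two kinds of *difference formula* for the relation $x'=y$.

A *multistep formula* is
$$\sum_{|j|\le s}a_j(t_i)x_{i+j}=\delta\sum_{|j|\le s}b_j(t_i)y_{i+j},\tag{4}$$
where $a_j,b_j\in C^\infty[0,1]$, $\sum a_j=0$ and $\sum ja_j=\sum b_j=1$. Its *evaluation point* at step $i$ is $(x_i,y_i)$. The equation $D^\theta x_i=y_i$ is a special case.

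A *Runge–Kutta formula* is
$$X_{il}=x_i+\delta\sum_ma_{lm}Y_{im},\qquad x_{i+1}=x_i+\delta\sum_mb_mY_{im},$$
with fixed real coefficients and $\sum b_m=1$. Its evaluation points at step $i$ are the stages $(X_{il},Y_{il})$.

In both cases $F$ is evaluated at these points, so they must belong to $\operatorname{dom}F$.

**Definition 4.1** A formula *preserves feasibility* if the following holds for every feasible problem $(P_C)$ with compact convex data. There is an integer $r$ such that, for infinitely many $N$, the equations of the steps $r\le i\le N-r$ have a solution whose evaluation points at these steps lie in $\operatorname{dom}F$.

This definition ignores the boundary nodes, the initial constraints and the discretization of $x''$. If it fails, no choice of those parts of the scheme can restore convergence.

For (4) put $G_j(t,w)=a_j(t)-wb_j(t)$. For a Runge–Kutta formula put $G_1=1$, $G_0=-R(w)$, $G_{-1}=0$ and $s=1$, where $R(w)=1+w\,b^{\mathsf T}(I-wA)^{-1}\mathbf 1$ is the stability function. In both cases
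$$\sum_jG_j(t,0)=0,\qquad\sum_jjG_j(t,0)=1,\qquad\sum_j\partial_wG_j(t,0)=-1 .$$
Comparing powers of $w$, we find a unique formal series $\xi$ such that
$$\sum_jG_j(t,w)e^{j\xi(t,w)}=0,\qquad\xi(t,w)=\sum_{k\ge1}c_k(t)w^k.\tag{5}$$
The functions $c_k$ are smooth, and $c_1=1$. Put $I_k(\tau)=\int_0^\tau c_k(t)\,dt$.

**Theorem 4.1** *If a formula preserves feasibility, then*

*(i) $I_k(1)=0$ for all $k\ge2$;*

*(ii) $I_2(\tau)\ge0$ for all $\tau\in[0,1]$;*

*(iii) if $I_2(\tau)=0$ at a point $\tau$, then $I_k(\tau)=0$ for all $k\ge2$.*

The proof uses a problem whose states are moment vectors of probability distributions on $[0,1]$. We first show how a formula transports their cumulants. The theorem then follows because a distribution on $[0,1]$ whose mean is close to an endpoint has strongly restricted cumulants.

For a bounded random variable $X$, let $\kappa_k(X)$ be its $k$th cumulant, so that $\log\mathbb Ee^{\lambda X}=\sum_k\kappa_k(X)\lambda^k/k!$. Let $\|X\|_k=(\mathbb E|X|^k)^{1/k}$.

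**Lemma 4.1** *For $k\ge2$ one has $|\kappa_k(X)|\le C\|X\|_k^k$. If $X\ge0$ or $k$ is even, then also*
$$\|X\|_k^k\le2\kappa_k(X)+C\|X\|_1^k .$$
*The constant $C$ depends only on $k$.*

*Proof.* The difference $\kappa_k(X)-\mathbb EX^k$ is a linear combination of products of moments of orders below $k$, each product having total order $k$. Its absolute value is therefore at most $C\|X\|_{k-1}^k$. This gives the first inequality.

By Hölder's inequality, $\|X\|_{k-1}\le\|X\|_1^{a}\|X\|_k^{1-a}$ for some $a=a(k)\in(0,1]$. Young's inequality now bounds the same difference by $\frac12\|X\|_k^k+C\|X\|_1^k$. Under the additional assumption $\mathbb EX^k=\|X\|_k^k$, and the second inequality follows. □

Fix $K\ge3$ and consider the commutative algebra $\mathcal A=\mathbb R[\lambda]/(\lambda^{K+1})\cong\mathbb R^{K+1}$. Let
$$\mathcal M=\operatorname{conv}\{e^{\lambda t}:0\le t\le1\}\subset\mathcal A .$$
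This set is compact. Each of its elements equals $\mathbb Ee^{\lambda T}$ for a random variable $T$ with values in $[0,1]$. Put $h=\delta^{1-1/K}$. Then
$$\delta/h=\delta^{1/K}\to0,\qquad h^K=\delta^{K-1},\qquad h^k=o(\delta^{k-1})\quad(k<K).\tag{6}$$

**Lemma 4.2** *Suppose that for infinitely many $N$ there are $Z_i\in\mathcal A$ with*
$$Z_i\in\mathcal M,\qquad\sum_jG_j(t_i,\delta\lambda)Z_{i+j}=0\qquad\text{whenever }h\le t_i\le1-h.\tag{7}$$
*Then there are random variables $T_\tau$, $\tau\in[0,1]$, depending on $N$ and taking values in $[0,1]$, such that for each fixed $\tau$, as $N\to\infty$ along this sequence,*
$$\kappa_k(T_\tau)-\kappa_k(T_0)=k!\,I_k(\tau)\,\delta^{k-1}+O(h^k)\qquad(1\le k\le K).\tag{8}$$

*Proof.* Throughout, $N$ is large and the constants $C$ do not depend on $N$. For $u=\sum u_k\lambda^k\in\mathcal A$ put
$$|u|=\sum_k|u_k|,\qquad|u|_h=\sum_k|u_k|h^{-k}.$$
Both norms are submultiplicative, and $|u|\le|u|_h\le h^{-K}|u|$. The exponential of an element with constant term $0$ is a fixed polynomial in that element. The same is true of the inverse and the logarithm of an element with constant term $1$. These three operations therefore preserve boundedness in either norm.

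*Step 1. Removal of the phase.* We work modulo $w^{K+1}$ and define
$$\gamma=\sum_jjG_je^{j\xi},\qquad q=\tfrac12\gamma^{-1}\,\partial_t\xi\sum_jj^2G_je^{j\xi}.$$
As series in $w$, their constant terms are $1$ and $0$ respectively. For $0\le\epsilon\le1$ and $t,\,t+j\epsilon\in[0,1]$, let
$$g_j(t,\epsilon)=\gamma(t,w)^{-1}G_j(t,w)\exp\int_0^j(\xi-\epsilon q)(t+\sigma\epsilon,w)\,d\sigma .$$
We have $\partial_\epsilon g_j(t,0)=\gamma^{-1}G_je^{j\xi}\big(\tfrac12j^2\partial_t\xi-jq\big)$. So (5) and the definitions of $\gamma$ and $q$ give
$$\sum_jg_j(t,0)=0,\qquad\sum_jjg_j(t,0)=1,\qquad\sum_j\partial_\epsilon g_j(t,0)=0.\tag{9}$$

Now substitute $w=\delta\lambda$. Since $|w|_h\le1$, every partial derivative of $g_j$ in $(t,\epsilon)$ is bounded in $|\cdot|_h$, uniformly in $N$. Put
$$\Phi(t)=\delta^{-1}\int_0^t(\xi-\delta q)(\sigma,\delta\lambda)\,d\sigma .$$
Since $\xi$ and $q$ have no constant term,
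$$|\Phi|\le C,\qquad|\Phi^{(l)}|_h\le C_l/h\quad(l\ge1),\qquad\Big|\Phi(t)-\sum_{k=1}^KI_k(t)\delta^{k-1}\lambda^k\Big|_h\le C.\tag{10}$$
Let $U_i=e^{-\Phi(t_i)}Z_i$. The exponent in $g_j(t,\delta)$ equals $\Phi(t+j\delta)-\Phi(t)$. Hence (7) gives
$$|U_i|\le C,\qquad\sum_jg_j(t_i,\delta)U_{i+j}=0\qquad(h\le t_i\le1-h).\tag{11}$$

*Step 2. Test functions.* For a smooth $\mathcal A$-valued function $f$ supported in $[h,1-h]$, put
$$\langle f\rangle=\delta\sum_if(t_i)U_i,\qquad\|f\|=\int_0^1|f(t)|_h\,dt .$$
Note that $\|f\|\le\max|f|_h\le\|f'\|$. For a smooth $\psi$ supported in $[3h/2,1-3h/2]$, let
$$H(t,\epsilon)=\sum_jg_j(t-j\epsilon,\epsilon)\psi(t-j\epsilon),\qquad\Lambda\psi=\delta^{-1}H(\cdot,\delta)+\psi'.$$
Shifting the summation index and using (11), we get $\langle H(\cdot,\delta)\rangle=0$.

By (9), $H(t,0)=0$ and $\partial_\epsilon H(t,0)=-\psi'(t)$. Taylor's formula gives
$$\Lambda\psi(t)=\delta\int_0^1(1-\sigma)\,\partial_\epsilon^2H(t,\sigma\delta)\,d\sigma .$$
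The function $\partial_t^l\partial_\epsilon^2H$ is a finite sum of translates of derivatives of $\psi$ of order at most $l+2$, with coefficients bounded in $|\cdot|_h$. Consequently,
$$\langle\Lambda\psi\rangle=\langle\psi'\rangle,\qquad\|(\Lambda\psi)^{(l)}\|\le C_l\,\delta\,\|\psi^{(l+2)}\|.\tag{12}$$

*Step 3. Local averages.* Choose a smooth $\omega\ge0$ supported in $[2,3]$ with integral $1$. Put $\omega_0(t)=h^{-1}\omega(t/h)$, and $\omega_\tau(t)=h^{-1}\omega((\tau-t)/h)$ for $\tau>0$. For fixed $\tau$ and large $N$, the support of $\omega_\tau$ lies in $[2h,1-2h]$. Define
$$m_\tau=\int_0^1\omega_\tau e^{\Phi-\Phi(\tau)}\,dt,\qquad\Omega_\tau=m_\tau^{-1}\,\omega_\tau\,e^{\Phi-\Phi(\tau)}.$$
By (10), $|\Phi-\Phi(\tau)|_h\le C$ on the support of $\omega_\tau$. The constant term of $m_\tau$ is $1$. Therefore
$$|m_\tau^{\pm1}|_h\le C,\qquad\int_0^1\Omega_\tau\,dt=1,\qquad\|\Omega_\tau^{(l)}\|\le C_lh^{-l}.\tag{13}$$

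The numbers $n_\tau=\delta\sum_i\omega_\tau(t_i)$ tend to $1$, because $\delta/h\to0$. The average
$$\bar Z_\tau=n_\tau^{-1}\delta\sum_i\omega_\tau(t_i)Z_i$$
belongs to $\mathcal M$. Choose $T_\tau$ with $\mathbb Ee^{\lambda T_\tau}=\bar Z_\tau$. By construction,
$$\langle\Omega_\tau\rangle=n_\tau m_\tau^{-1}e^{-\Phi(\tau)}\bar Z_\tau.\tag{14}$$

*Step 4. Comparison of two averages.* Fix $\tau>0$. Starting from $f_0=\Omega_0$, define
$$u_\nu=\int_0^1f_\nu\,dt,\qquad\psi_\nu(t)=\int_0^t(f_\nu-u_\nu\Omega_\tau)\,d\sigma,\qquad f_{\nu+1}=\Lambda\psi_\nu ,$$
for $0\le\nu<\mu:=K(K+1)$. The integrand defining $\psi_\nu$ has total integral zero. By induction, $f_\nu$ and $\psi_\nu$ are supported in $[2h-\nu s\delta,\,1-2h+\nu s\delta]$, so Step 2 applies. From (12) and (13),
$$\|f_{\nu+1}^{(l)}\|\le C_l\,\delta\big(\|f_\nu^{(l+1)}\|+h^{-l-1}\|f_\nu\|\big).$$
Induction on $\nu$ gives $\|f_\nu^{(l)}\|\le C_{\nu,l}(\delta/h)^\nu h^{-l}$ for all $l\ge0$.

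The first relation in (12) reads $\langle f_\nu\rangle=u_\nu\langle\Omega_\tau\rangle+\langle f_{\nu+1}\rangle$. Summing over $\nu$, we obtain
$$\langle\Omega_0\rangle=u\,\langle\Omega_\tau\rangle+\langle f_\mu\rangle,\qquad u=\sum_{\nu<\mu}u_\nu.\tag{15}$$
Since $u_0=1$, we have $|u-1|_h\le C\delta/h$, and hence $|u^{-1}|_h\le C$. Moreover,
$$|\langle f_\mu\rangle|\le C\|f_\mu'\|\le C\delta^{K+1}/h\le C\delta^K .$$
As $|\bar Z_0^{-1}|\le C$, it follows that $|\bar Z_0^{-1}\langle f_\mu\rangle|_h\le Ch^{-K}\delta^K\le C$. By (14) and (15),
$$e^{-\Phi(\tau)}\bar Z_\tau\bar Z_0^{-1}=n_\tau^{-1}m_\tau u^{-1}\big(n_0m_0^{-1}-\bar Z_0^{-1}\langle f_\mu\rangle\big).$$
The right side is bounded in $|\cdot|_h$, and the left side has constant term $1$. Taking logarithms, we get
$$|\log\bar Z_\tau-\log\bar Z_0-\Phi(\tau)|_h\le C .$$
Together with the last estimate in (10), this is (8). □

*Proof of Theorem 4.1.* Fix an odd $K\ge3$. In the state space $\mathcal A$ take
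$$\Gamma=\{(Z,\lambda Z,\lambda^2Z):Z\in\mathcal M\},\qquad Q_0=\{1\},\qquad Q_1=\{\lambda\},\qquad\varphi=0.\tag{16}$$
These data are compact convex, and the arc $x(t)=e^{\lambda t}$ is feasible. The condition $(x,y)\in\operatorname{dom}F$ means that $x\in\mathcal M$ and $y=\lambda x$.

Take the solutions provided by Definition 4.1. Since $h/\delta\to\infty$, the omitted boundary steps play no role in (7) for large $N$. For a multistep formula, (7) holds with $Z_i=x_i$. For a Runge–Kutta formula we have
$$(X_{il})_l=(I-\delta\lambda A)^{-1}\mathbf 1\,x_i,\qquad x_{i+1}=R(\delta\lambda)x_i ,$$
so (7) holds with $Z_i=X_{i1}$. Thus Lemma 4.2 applies.

Put $X=T_0\ge0$ and $Y=1-T_1\ge0$. For $k\ge2$ we have $\kappa_k(T_1)=(-1)^k\kappa_k(Y)$. Apply (8) with $\tau=1$, first for $k=1$ and then for the odd number $k=K$. Using $I_1(1)=1$ and (6), we obtain
$$\mathbb EX+\mathbb EY=O(h),\qquad\kappa_K(X)+\kappa_K(Y)=O(h^K).$$
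The second inequality of Lemma 4.1 gives $\|X\|_K^K+\|Y\|_K^K=O(h^K)$. The first then gives $\kappa_k(T_0)=O(h^k)$ and $\kappa_k(T_1)=O(h^k)$ for $2\le k\le K$. By (8),
$$\kappa_k(T_\tau)=k!\,I_k(\tau)\,\delta^{k-1}+O(h^k)\qquad(2\le k\le K).\tag{17}$$

For $k<K$ the remainder is $o(\delta^{k-1})$. Taking $\tau=1$ gives $I_k(1)=0$ for $2\le k<K$. Since $K$ is an arbitrary odd number, (i) follows. Taking $k=2$ gives (ii), because a variance is nonnegative.

For (iii), let $I_2(\tau)=0$ and $k\ge2$. Choose an odd $K\ge k+2$ and put $l=K-1$. By (17), the variable $X=T_\tau-\mathbb ET_\tau$ satisfies $\|X\|_1\le\|X\|_2=O(h)$. Since $l$ is even, Lemma 4.1 and (17) give $\|X\|_l^l=O(\delta^{l-1})$. As $k<l$,
$$\kappa_k(T_\tau)=\kappa_k(X)=O(\delta^{k-k/l})=o(\delta^{k-1}).$$
Comparison with (17) shows that $I_k(\tau)=0$. □

## 5. Uniqueness of the Universal Operator

We first apply Theorem 4.1 to the standard methods.

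**Theorem 5.1** *None of the following formulas preserves feasibility:*

*(a) a Runge–Kutta formula, explicit or implicit;*

*(b) a multistep formula with constant coefficients;*

*(c) a multistep formula that is exact for quadratic polynomials at every $t$;*

*(d) a two-point formula $x_{i+1}-x_i=\delta\big((1-\vartheta(t_i))y_i+\vartheta(t_i)y_{i+1}\big)$ with a smooth real weight $\vartheta$.*

*Thus each of them turns some fixed feasible problem with compact convex data into an infeasible one for all large $N$.*

*Proof.* Suppose that the formula preserves feasibility. In cases (a) and (b) the functions $c_k$ are constant, so Theorem 4.1(i) gives $\xi=w$. In case (c) we have $\sum_jG_j(t,w)e^{jw}=O(w^3)$. Hence $c_2\equiv0$, and Theorem 4.1(iii) again gives $\xi=w$.

By (5), this means either $R(w)=e^w$ or $\sum_j(a_j(t)-wb_j(t))e^{jw}=0$ identically in $w$. The first identity is impossible because $R$ is rational. The second is impossible because the functions $e^{jw}$ and $we^{jw}$ are linearly independent, while $\sum ja_j=1$.

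In case (d), $\xi=\log(1+(1-\vartheta)w)-\log(1-\vartheta w)$. Therefore
$$3c_3=(1-\vartheta)^3+\vartheta^3\ge\tfrac14,$$
which contradicts $I_3(1)=0$. □

By (d), a formula of the type (4) that preserves feasibility cannot be confined to two adjacent nodes. We now come to the main result.

**Theorem 5.2** *For a real function $\theta\in C^\infty[0,1]$ the following statements are equivalent:*

*(a) the operator $D^\theta=\theta\Delta_++(1-\theta)\Delta_-$ is universal;*

*(b) the formula $D^\theta x_i=y_i$ preserves feasibility;*

*(c) $\theta(t)=t$ for all $t\in[0,1]$.*

*Proof.* Theorem 3.2 shows that (c) implies (a). If (a) holds and $(P_C)$ is feasible, then $(P_N^\theta)$ has a finite value for large $N$ and so is feasible. This gives (b).

Assume (b). Equation (5) becomes
$$\theta e^\xi-(1-\theta)e^{-\xi}=w-(1-2\theta).$$
Differentiation in $w$ gives $\big(\theta e^\xi+(1-\theta)e^{-\xi}\big)\,\partial_w\xi=1$. The factor in parentheses has constant term $1$, and its square is
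$$\big(w-(1-2\theta)\big)^2+4\theta(1-\theta)=1-2(1-2\theta)w+w^2 .$$
Hence $\partial_w\xi$ is the generating function of the Legendre polynomials $P_k$ (see [12]):
$$\partial_w\xi=\big(1-2(1-2\theta)w+w^2\big)^{-1/2}=\sum_{k\ge0}P_k(1-2\theta)\,w^k .$$
Thus $(k+1)c_{k+1}=P_k(1-2\theta)$, and Theorem 4.1(i) gives
$$\int_0^1P_k(1-2\theta(t))\,dt=0=\int_0^1P_k(1-2u)\,du\qquad(k\ge1).$$

It follows that $\int_0^1f(\theta(t))\,dt=\int_0^1f(u)\,du$ for all polynomials $f$. By the Weierstrass theorem this holds for all continuous $f$. So $\theta$ carries Lebesgue measure on $[0,1]$ to itself. Being continuous, it takes all its values in $[0,1]$.

For every closed interval $J\subset[0,1]$ we now have
$$|J|\le|\theta^{-1}(\theta(J))|=|\theta(J)|\le|J|\max_J|\theta'| .$$
Hence $|\theta'|\ge1$ everywhere, and $\theta'$ has a constant sign. Since $|\theta(1)-\theta(0)|\le1$, either $\theta(t)=t$ or $\theta(t)=1-t$.

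In the second case $c_2(t)=t-\frac12$. Then $I_2(\tau)=-\tau(1-\tau)/2<0$ for $0<\tau<1$, which contradicts Theorem 4.1(ii). □

## 6. Conclusion

For autonomous problems with compact convex data, the formal limit of [8] becomes a true and monotone limit when forward differences are replaced by $t\Delta_++(1-t)\Delta_-$. The discrete primal and dual values coincide. Every discrete dual point gives a polynomial point of the continuous dual problem with at least the same value. No other three-point operator with a smooth weight even preserves feasibility. Every formula of Section 4 that preserves feasibility has variable coefficients and is only first order accurate.

The uniqueness theorem assumes a uniform grid and a smooth weight independent of $N$, and it uses the problems (16) in arbitrarily high dimension. We have not determined what happens for rough weights or in one fixed dimension. For wider or implicit formulas, Theorem 4.1 gives necessary conditions, and a complete classification remains open.
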